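\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{mathrsfs}
\usepackage{cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\Obs}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\begin{document}

\mainmatter

\title{From Approximate Bisimulation to Approximate Trace Equivalence of Labelled Markov Chains: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Approximate Bisimulation to Approximate Trace Equivalence}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Bian and Abate showed that, in a labelled Markov chain with finitely many labels, the traces of length $k+1$ emitted from two $\eps$-bisimilar states are within total variation distance $1-(1-\eps)^k$.
This work gives a short, self-contained proof of their theorem, with the same tight constant and over arbitrary measurable state spaces.
The original proof matches transitions by means of a measure-theoretic version of Hall's theorem.
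The present one constructs no matching or coupling: it applies the definition of $\eps$-bisimulation to the level sets of a function and integrates over the level.
The same step yields a tight bound on the difference of expected rewards, for rewards in $[0,1]$ that are close on related states.
\end{abstract}

\section{Introduction}

When a Markov model is verified through an abstraction, what can be checked is that single transitions of the two models are close, whereas what is needed is that whole runs are close.
The first kind of closeness is captured by the $\eps$-bisimulation of Desharnais, Laviolette and Tracol \cite{DLT08}, and the second by the total variation distance between distributions of traces.
Bian and Abate \cite[Theorem~4]{BA17} connected the two for labelled Markov chains (LMCs) with a general state space and finitely many labels: after $k$ transitions, the trace distributions of $\eps$-bisimilar states are at distance at most $1-(1-\eps)^k$.

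Their proof \cite[Appendix~C]{BA17} is an induction on $k$.
Each step approximates a trace probability by a simple function, partitions the state space accordingly, and builds an auxiliary atomless measure space.
The Bollob\'as--Varopoulos extension of Hall's theorem \cite{BV75} then matches the outgoing mass of the two states.
A second simple function is read off the matching, and an algebraic lemma compares it with the first.

In this paper we keep the induction and replace its step by a single integration.
We track the sum of the two error probabilities of an observer who tries to tell related states apart.
If $c$ is a lower bound on all such sums at horizon $k$, then every such sum at horizon $k+1$ dominates an integral over $[0,c]$ whose integrand, by the very definition of $\eps$-bisimulation, is at least $1-\eps$.
This gives the lower bound $(1-\eps)^k$, which is the theorem.
The only tool is the formula $\mathbb E[Z]=\int_0^1\mathbb P[Z>t]\,\mathrm dt$ for a random variable $Z$ with values in $[0,1]$.

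\smallskip

\noindent\textbf{Related Work. }
Earlier arguments that pass from one step to many can be divided into those that construct joint distributions and those that work with inequalities.

The proof in \cite{BA17} is of the first kind, and it is the only proof of the theorem in full generality that we know of.
Haesaert, Soudjani and Abate \cite{HSA17} obtain a bound of the same form over Polish spaces, for a notion of simulation whose definition supplies a measurable kernel of couplings.
Spork et al.\ \cite{SBKPQ24} quote the theorem from \cite{BA17}, and characterise $\eps$-bisimulation on finitely branching chains by weight functions.
Bartoletti, Murgia and Zunino \cite{BMZ23} treat a bounded-depth variant of $\eps$-bisimulation on countable chains, with errors linear in the horizon.

Our proof is of the second kind, and its ingredients are known.
Integration over level sets is the textbook way to bound integrals by the L\'evy--Prokhorov metric \cite[Chapter~3]{EK86}, a metric that Desharnais and Sokolova \cite{DS25} relate to $\eps$-bisimulation.
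The pairing of two opposite thresholds in Lemma~\ref{lem:step} is the standard rounding of fractional vertex covers in bipartite graphs (see e.g.\ \cite{C}).
The closest work is that of Sato \cite[proof of Proposition~2.2]{S16} on differential privacy (see also \cite{KSU18} for the exact case).
He passes from inequalities between sets to inequalities between integrals over arbitrary measurable spaces, and derives a composition rule in which errors add, which here would give $k\eps$.
Lemma~\ref{lem:step} can also be obtained from his integral inequality by truncating and rescaling, although we prove it directly.
Our contribution is to observe that an estimate of this type suffices for the tight bound of \cite{BA17}, and to choose an invariant for which the induction is immediate.

\smallskip

\noindent\textbf{Structure of this article. }
Sections~\ref{sect:prelim} and~\ref{sect:traces} recall the definitions.
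Section~\ref{sect:main} contains the entire proof.
Section~\ref{sect:rewards} applies the same step to rewards, and Section~\ref{sect:couplings} compares it with the approach by couplings.

\section{Preliminaries}
\label{sect:prelim}

The setting is that of \cite{BA17}.

\subsection{Labelled Markov Chains}

\begin{definition}[LMC]
An LMC $\mathscr M=(S,\Sigma,\tau,L)$ consists of:
\begin{itemize}
\item an arbitrary measurable space $(S,\Sigma)$ of states;
\item a kernel $\tau:S\times\Sigma\to[0,1]$, so that each $\tau(s,\cdot)$ is a probability measure and each $\tau(\cdot,T)$ is measurable;
\item a measurable labelling $L:S\to\Obs$, where $\Obs=2^{\mathrm{AP}}$ for a finite set $\mathrm{AP}$.
\end{itemize}
\end{definition}

For measurable $h:S\to[0,1]$ we write $(\tau h)(s)=\int_S h(z)\,\tau(s,\mathrm dz)$.
This is again a measurable function with values in $[0,1]$.
Since $h(z)=\int_0^1\one[h(z)>t]\,\mathrm dt$, and likewise with $\geq$ in place of $>$, exchanging the order of integration gives
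\begin{equation}
\label{eq:tail}
(\tau h)(s)=\int_0^1\tau(s,\{h>t\})\,\mathrm dt=\int_0^1\tau(s,\{h\geq t\})\,\mathrm dt .
\end{equation}

\subsection{Approximate Probabilistic Bisimulation}

The image of $T\subseteq S$ under a relation $R\subseteq S\times S$ is $R(T)=\{y\mid (x,y)\in R\text{ for some }x\in T\}$.

\begin{definition}[$\eps$-bisimulation \cite{DLT08,BA17}]
\label{def:bisim}
Let $\eps\in[0,1]$.
A symmetric relation $R\subseteq S\times S$ with $R(T)\in\Sigma$ for every $T\in\Sigma$ is an $\eps$-bisimulation if each pair $(s_1,s_2)\in R$ satisfies $L(s_1)=L(s_2)$ and
\begin{equation}
\label{eq:bisim}
\tau(s_2,R(T))\geq\tau(s_1,T)-\eps\qquad\text{for all }T\in\Sigma .
\end{equation}
States related by some $\eps$-bisimulation are called $\eps$-bisimilar.
\end{definition}

\section{Traces and their Approximate Equivalence}
\label{sect:traces}

\begin{definition}[Trace likelihood]
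For $s\in S$, $k\geq0$ and $W\subseteq\Obs^{k+1}$, the probability that the first $k+1$ labels emitted from $s$ form a word of $W$ is
\[
P_k(s,W)=\sum_{\alpha_0\cdots\alpha_k\in W}\one[L(s)=\alpha_0]
\int_{L^{-1}(\alpha_1)}\!\!\tau(s,\mathrm dz_1)\cdots\int_{L^{-1}(\alpha_k)}\!\!\tau(z_{k-1},\mathrm dz_k),
\]
with no integrals when $k=0$.
\end{definition}

Thus $P_k(\cdot,W)$ is measurable, and $P_k(s,\cdot)$ is a probability distribution on $\Obs^{k+1}$.
We write $\overline W$ for the complement of $W$ among the words of the same length, and $W_\alpha=\{w\mid\alpha w\in W\}$ for $\alpha\in\Obs$.
Note that $(\overline W)_\alpha=\overline{W_\alpha}$.
Separating the outermost integral in the definition gives, for $W\subseteq\Obs^{k+2}$,
\begin{equation}
\label{eq:first}
P_{k+1}(s,W)=\int_S P_k(z,W_{L(s)})\,\tau(s,\mathrm dz).
\end{equation}

\begin{definition}[$f(k)$-trace equivalence \cite{BA17}]
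Let $f:\mathbb N\to[0,1]$ be non-decreasing.
States $s_1,s_2$ are $f(k)$-trace equivalent if, for every $k\geq0$,
\[
d_{\mathrm{TV}}\big(P_k(s_1,\cdot),P_k(s_2,\cdot)\big)
\coloneqq\max_{W\subseteq\Obs^{k+1}}\big|P_k(s_1,W)-P_k(s_2,W)\big|\leq f(k).
\]
\end{definition}

Consider an observer who sees a trace emitted from either $s_1$ or $s_2$, and answers ``$s_1$'' exactly when the trace lies in $W$.
The two error probabilities of this observer are $P_k(s_1,\overline W)$ and $P_k(s_2,W)$.
We shall bound their sum from below.

\section{$\eps$-Bisimulation Bounds the Distance between Finite Traces}
\label{sect:main}

We first show that one transition shrinks a lower bound on such a sum by no more than the factor $1-\eps$.

\begin{lemma}
\label{lem:step}
Let $R$ be an $\eps$-bisimulation, let $c\in[0,1]$, and let $g,h:S\to[0,1]$ be measurable with $g(x)+h(y)\geq c$ for all $(x,y)\in R$.
Then
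\[
(\tau g)(s_1)+(\tau h)(s_2)\geq(1-\eps)\,c\qquad\text{for all }(s_1,s_2)\in R .
\]
\end{lemma}

\begin{proof}
Let $t\in[0,c]$ and $T=\{g\leq t\}$.
By hypothesis $R(T)\subseteq\{h\geq c-t\}$, so by \eqref{eq:bisim},
\[
\tau(s_1,\{g>t\})+\tau(s_2,\{h\geq c-t\})\;\geq\;1-\tau(s_1,T)+\tau(s_2,R(T))\;\geq\;1-\eps .
\]
Integrate over $t\in[0,c]$.
By \eqref{eq:tail}, the first term on the left contributes at most $(\tau g)(s_1)$, and the second, after the substitution $t\mapsto c-t$, at most $(\tau h)(s_2)$.
\qed
\end{proof}

\begin{theorem}[Bian and Abate]
\label{thm:main}
In any LMC and for any $\eps\in[0,1]$, states that are $\eps$-bisimilar are $(1-(1-\eps)^k)$-trace equivalent (where $0^0=1$).
\end{theorem}

\begin{proof}
Let $R$ be an $\eps$-bisimulation.
We show by induction on $k$ that
\begin{equation}
\label{eq:inv}
P_k(s_1,\overline W)+P_k(s_2,W)\geq(1-\eps)^k
\quad\text{for all }(s_1,s_2)\in R,\ W\subseteq\Obs^{k+1}.
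\end{equation}
For $k=0$ the left-hand side equals $1$, because $L(s_1)=L(s_2)$.

Assume \eqref{eq:inv} for $k$.
Fix $(s_1,s_2)\in R$ and $W\subseteq\Obs^{k+2}$, and let $\alpha=L(s_1)=L(s_2)$.
By the induction hypothesis, Lemma~\ref{lem:step} applies to
\[
g=P_k(\cdot,\overline{W_\alpha}),\qquad h=P_k(\cdot,W_\alpha),\qquad c=(1-\eps)^k .
\]
With \eqref{eq:first} it gives
\[
P_{k+1}(s_1,\overline W)+P_{k+1}(s_2,W)=(\tau g)(s_1)+(\tau h)(s_2)\geq(1-\eps)^{k+1},
\]
which completes the induction.

Finally, \eqref{eq:inv} says that $P_k(s_1,W)-P_k(s_2,W)\leq1-(1-\eps)^k$.
Replacing $W$ by $\overline W$ changes the sign of this difference, so its absolute value obeys the same bound.
\qed
\end{proof}

The constant is optimal \cite[Theorem~5]{BA17}.
We recall the example, as it is used again below.

\begin{example}
\label{ex:tight}
Take states $s_1,s_2$ labelled $\emptyset$ and a state $v$ labelled $\{a\}$.
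Let $s_1$ and $v$ be absorbing, and let $s_2$ move to $v$ with probability $\eps$ and stay in place otherwise.
Then $R=\{(s_1,s_2),(s_2,s_1)\}$ is an $\eps$-bisimulation.
Indeed, for $(x,y)\in R$ we have $\tau(y,R(T))\geq1-\eps$ if $x\in T$, and $\tau(x,T)\leq\eps$ if $x\notin T$.
The trace consisting of $k+1$ empty labels has probability $1$ from $s_1$ and $(1-\eps)^k$ from $s_2$.
\end{example}

\section{Application to Expected Rewards}
\label{sect:rewards}

The conclusions of \cite{BA17} propose an extension to bounded real-valued rewards.
Lemma~\ref{lem:step} provides one, once the rewards are scaled to $[0,1]$.
For a reward function $r$, the expected reward at time $k$ from state $s$ is $(\tau^kr)(s)$.

\begin{theorem}
\label{thm:rewards}
Let $R$ be an $\eps$-bisimulation, let $\eta\in[0,1]$, and let $r:S\to[0,1]$ be measurable with $|r(x)-r(y)|\leq\eta$ for all $(x,y)\in R$.
Then, for all $(s_1,s_2)\in R$ and $k\geq0$,
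\[
\big|(\tau^kr)(s_1)-(\tau^kr)(s_2)\big|\leq1-(1-\eta)(1-\eps)^k .
\]
For every $\eps$ and $\eta$ there is an instance in which equality holds for all $k$.
\end{theorem}

\begin{proof}
Start from $g=1-r$, $h=r$ and $c=1-\eta$, and apply Lemma~\ref{lem:step} $k$ times.
This gives $1-(\tau^kr)(s_1)+(\tau^kr)(s_2)\geq(1-\eta)(1-\eps)^k$.
Exchanging $g$ and $h$ gives the other sign.
For equality, set $r(s_1)=0$, $r(s_2)=\eta$ and $r(v)=1$ in Example~\ref{ex:tight}.
Then $(\tau^kr)(s_1)=0$ and $(\tau^kr)(s_2)=1-(1-\eta)(1-\eps)^k$.
\qed
\end{proof}

Summing over $k$ with a discount factor $\gamma\in[0,1)$, the expected total rewards from $s_1$ and $s_2$ differ by at most
\[
\frac1{1-\gamma}-\frac{1-\eta}{1-\gamma(1-\eps)},
\]
and the same example attains this value.
For two models on a common state space, compared state by state, a tight bound of this form is due to Lobel and Parr \cite{LP24}.

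\section{Comparison with Couplings}
\label{sect:couplings}

Over finitely many states there is another natural proof of Theorem~\ref{thm:main}.
One couples the two runs so that related states have related successors with probability at least $1-\eps$.
The work then lies in deriving the couplings from \eqref{eq:bisim}, by the max-flow min-cut theorem or by Strassen's theorem \cite{St65}.
Over general spaces the couplings must also depend measurably on the pair of states, and for a given $R$ they need not even exist, as a standard example shows.

\begin{example}
Let $S=\{1,2\}\times(0,1)$, with its Borel sets and a constant labelling, and let $\tau((i,x),\cdot)$ be uniform on $\{i\}\times(0,1)$.
Let $R$ relate $(1,x)$ and $(2,y)$, in both orders, whenever $x<y$.
For non-empty Borel $A\subseteq(0,1)$, the images of $\{1\}\times A$ and $\{2\}\times A$ are $\{2\}\times(\inf A,1)$ and $\{1\}\times(0,\sup A)$.
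Both intervals have length at least the measure of $A$, so $R$ is a $0$-bisimulation.
A coupling of the successors of related states that is concentrated on $R$ would give uniform random variables $X,Y$ on $(0,1)$ with $X<Y$ almost surely.
This contradicts $\mathbb E[X]=\mathbb E[Y]$.
\end{example}

A coupling proof of the full theorem therefore needs a further approximation, or a change of relation.
Lemma~\ref{lem:step} needs neither, since it never forms a joint distribution.

\section{Conclusions and Extensions}

We have derived the bound $1-(1-\eps)^k$ of Bian and Abate, in its original generality, from the definition of $\eps$-bisimulation and the identity \eqref{eq:tail}.

The proof uses less than Definition~\ref{def:bisim} provides.
Symmetry of $R$ plays no role, and $R(T)$ matters only through its measurable superset $\{h\geq c-t\}$.
Hence the bound of Theorem~\ref{thm:main} holds for the pairs of any label-preserving relation $R$ that satisfies \eqref{eq:bisim} in the form used in \cite{S16}, namely $\tau(s_2,U)\geq\tau(s_1,T)-\eps$ for all $(s_1,s_2)\in R$ and all $T,U\in\Sigma$ with $R(T)\subseteq U$.

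\end{document}
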